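# A SHORT PROOF OF THE DESIRABILITY CHARACTERISATION OF COHERENCE ON FINITE PARTITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miranda and Zaffalon characterised the joint coherence of conditional lower previsions through their natural extensions and through the desirable gambles they induce. Their setting has finitely many separately coherent conditional lower previsions, finite partitions of an arbitrary space, and domains that satisfy a mild closure assumption but need not be linear. We give a short, self-contained proof of their theorem in that setting. It rests on one description of the buying prices implied by the assessments, which holds even when the assessments are jointly inconsistent. We therefore never need to show that the natural extensions are finite or coherent.

## 1. Introduction

**Background and motivation.** Imprecise beliefs can be expressed by quoting buying prices for gambles, or by saying which gambles are worth accepting. The first option leads to the *conditional lower previsions* of Walley [6], and the second to *sets of desirable gambles*, as in the work of Williams [8]. Each theory has a consistency requirement, called *coherence*, and a rule of inference, called *natural extension*. To carry results between the theories, one needs to know how these notions correspond.

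Miranda and Zaffalon [2] studied this question for finite conditioning partitions and possibly non-linear domains. Their central result [2, Theorem 11] shows that three properties of a separately coherent collection are equivalent:

- the induced set of desirable gambles is coherent relative to the gambles evaluated, and contains no purchase above an assessed price;
- the collection agrees with its natural extensions;
- the collection is jointly coherent.

Their proof needs a good deal of preparation. It uses the finiteness and the coherence of the natural extensions of assessments that avoid partial loss [2, Lemma 1 and Corollary 1], and the transfer of avoiding partial loss between the two models [2, Proposition 1 and Theorem 10]. It also uses general properties of coherent sets [2, Propositions 2 and 3], and two descriptions of the induced cone of gambles [2, Theorem 9].

We know of no other proof of the three-way equivalence, but there are close relatives. Williams [8] represented coherent conditional previsions on linear domains by cones of gambles. Pelessoni and Vicig [3, Proposition 1] carried his results to arbitrary domains by means of an extension theorem. Troffaes and de Cooman [5] also develop conditional lower previsions from sets of acceptable gambles. The closest formulation is that of De Bock [1, Propositions 9–11]. He shows that Williams-coherence amounts to representability by a coherent set of desirable gambles, and he obtains the natural extension of a coherent assessment from the cone that we use below.

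**Problems and contributions.** We prove [2, Theorem 11] directly from the definitions. Of the preparatory results listed above we retain only one description of the cone, and we prove it in a few lines. We use no extension, representation or separation theorem.

The main step is to identify the prices implied by the assessments as an *open half-line*, whose endpoint can be read off the cone. The formula for the endpoint goes back to Williams, and it is proved in [2, Theorem 14] for assessments that avoid partial loss. The simplification comes from establishing it first, with no assumption of joint consistency, and from recording that the endpoint is excluded. Each of the three properties then says that no assessed price lies in its own half-line.

Two other ingredients are borrowed. Replacing a strictly negative supremum by an inequality with $\varepsilon$-terms is a device used in [7] and [2, Proposition 1]. Requiring accepted and rejected gambles to be disjoint is the 'no confusion' condition of [4]. What we offer is the shorter argument, and not a new characterisation.

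Sections 2 and 3 contain the definitions, Section 4 the statements, and Section 5 some closing comments. Appendix A recovers further results of [2] as corollaries. The proofs are in Appendix B.

## 2. Coherent lower previsions

Let $\Omega$ be a non-empty set, of any cardinality. A *gamble* is a bounded map $\Omega\to\mathbb R$. We write $\mathcal L$ for the set of gambles and $\mathcal L^+$ for the non-negative, non-zero ones. Events are identified with their indicators.

### 2.1. Separate coherence

Let $\mathcal B$ be a finite partition of $\Omega$. A *conditional lower prevision* $\underline P(\cdot|\mathcal B)$ with domain $\mathcal H\subseteq\mathcal L$ assigns a real number $\underline P(f|B)$ to each $f\in\mathcal H$ and $B\in\mathcal B$. Put
$$G(f|B):=B(f-\underline P(f|B)),\qquad G(f|\mathcal B):=\sum_{B\in\mathcal B}G(f|B),$$
and let $S(f)$ be the union of those $B\in\mathcal B$ for which $Bf\neq0$.

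*Definition 1* (**Separate coherence**). We call $\underline P(\cdot|\mathcal B)$ *separately coherent* when each $B\in\mathcal B$ satisfies $B\in\mathcal H$, $\underline P(B|B)=1$ and
$$\sup_B\Big[\sum_{i=1}^n\lambda_iG(f_i|B)-G(f_0|B)\Big]\geq0\tag{1}$$
for all $n\geq0$, $f_0,\dots,f_n\in\mathcal H$ and $\lambda_1,\dots,\lambda_n\geq0$.

All our domains are assumed to satisfy
$$B(\lambda f+c)\in\mathcal H\quad\text{whenever } f\in\mathcal H,\ B\in\mathcal B,\ \lambda>0,\ c\in\mathbb R.\tag{D}$$
This follows from the assumptions in [2, Remark 1], under which [2, Theorem 11] is stated.

*Remark 1.* Under separate coherence, if $f,g\in\mathcal H$ and $g=\lambda f+c$ on $B\in\mathcal B$, with $\lambda>0$, then
$$G(g|B)=\lambda G(f|B).\tag{2}$$
Indeed, $\lambda G(f|B)-G(g|B)$ equals a constant $d$ on $B$, and two applications of (1) with $n=1$ give $d\geq0$ and $-d/\lambda\geq0$.

The choice $f=B$, $\lambda=1$, $c=-1$ in (D) shows that $0\in\mathcal H$. The same choice in (2) shows that $G(g|B)=0$ whenever $Bg=0$. Hence
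$$G(g|\mathcal B)=\sum_{B\in\mathcal B,\ B\subseteq S(g)}G(g|B)\tag{3}$$
for every $g\in\mathcal H$. ♦

### 2.2. Joint coherence and natural extension

From now on, $\underline P_1(\cdot|\mathcal B_1),\dots,\underline P_m(\cdot|\mathcal B_m)$ are separately coherent, their partitions are finite, and their domains $\mathcal H^1,\dots,\mathcal H^m$ satisfy (D). The symbols $G_j$ and $S_j$ refer to the $j$th of them. A triple $(j,f,B)$ is *assessed* when $f\in\mathcal H^j$ and $B\in\mathcal B_j$.

A *combination* is a pair of gambles
$$X=\sum_{i=1}^nG_{j_i}(g_i|\mathcal B_{j_i}),\qquad M=\sum_{i=1}^nS_{j_i}(g_i),$$
where $n\geq0$, $j_i\in\{1,\dots,m\}$ and $g_i\in\mathcal H^{j_i}$. Thus $X$ is the total gain from $n$ transactions, and $M$ counts how many of them are active at each outcome.

*Definition 2* (**Natural extension**). For $f\in\mathcal L$ and $\emptyset\neq B\subseteq\Omega$, let $A(f|B)$ be the set of $\alpha\in\mathbb R$ such that
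$$\sup_{\{M>0\}\cup B}\,[X-B(f-\alpha)]<0\tag{4}$$
for some combination $(X,M)$. The *natural extension* is $\underline E(f|B):=\sup A(f|B)$, which may be infinite.

*Definition 3* (**Joint coherence**). The collection is *(jointly) coherent* when
$$\sup_{\{M>0\}\cup B}\,[X-G_j(f|B)]\geq0$$
for every combination $(X,M)$ and every assessed $(j,f,B)$. In other words, $\underline P_j(f|B)\notin A(f|B)$ for every assessed triple.

These are Definitions 9 and 7 of [2], where $\{M>0\}$ is written $\mathbb S(g_j^k)$. There the gambles are grouped by $j$, with at least one for each $j$. This makes no difference, because adding zero gambles to the list changes neither $X$ nor $M$.

## 3. Sets of desirable gambles

Consider sets $\mathcal R\subseteq\mathcal Q\subseteq\mathcal L$. We think of a subject who has examined the gambles in $\mathcal Q$ and accepted those in $\mathcal R$.

*Definition 4* (**Natural extension for gambles**). The *natural extension* of $\mathcal R$ is
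$$\mathcal E:=\mathcal L^+\cup\Big\{h\in\mathcal L: h\geq\sum_{i=1}^n\lambda_ir_i\text{ for some }n\geq1,\ r_i\in\mathcal R,\ \lambda_i>0\Big\}.$$

*Definition 5* (**Coherence for gambles**). The set $\mathcal R$ is *coherent relative to* $\mathcal Q$ when $0\notin\mathcal E$ and $\mathcal Q\cap\mathcal E\subseteq\mathcal R$.

## 4. Desirable gambles induced by conditional lower previsions

Our collection determines the purchases made below and above the assessed prices:
$$\begin{aligned}
\mathcal R&:=\{G_j(f|B)+\varepsilon B:(j,f,B)\text{ assessed},\ \varepsilon>0\},\\
\mathcal N&:=\{G_j(f|B)-\varepsilon B:(j,f,B)\text{ assessed},\ \varepsilon>0\}.
\end{aligned}$$
Put $\mathcal Q:=\mathcal R\cup\mathcal N$, and let $\mathcal E$ be the natural extension of $\mathcal R$. The sets $\mathcal Q$ and $\mathcal R$ are those of [2, Eqs. (16) and (17)].

We begin by expressing $\mathcal E$ through combinations. This is a form of the first description in [2, Theorem 9].

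**Lemma 1.** *A gamble $h$ belongs to $\mathcal E\cup\{0\}$ if and only if $h\geq X+\varepsilon M$ for some combination $(X,M)$ and some $\varepsilon>0$.*

This yields the half-line announced in the Introduction. Neither lemma assumes any consistency between the different members of the collection.

**Lemma 2.** *For every $f\in\mathcal L$, non-empty $B\subseteq\Omega$ and $\alpha\in\mathbb R$,*
$$\alpha\in A(f|B)\iff B(f-\mu)\in\mathcal E\text{ for some }\mu>\alpha\iff\alpha<\underline E(f|B).\tag{5}$$

The main result is obtained by taking $\alpha$ to be an assessed price. Its statements (a)–(c) are the three statements of [2, Theorem 11].

**Theorem 1** (Miranda and Zaffalon). *Let $\underline P_1(\cdot|\mathcal B_1),\dots,\underline P_m(\cdot|\mathcal B_m)$ be separately coherent, with finite partitions and with domains satisfying* (D). *The following are equivalent:*

(a) *$\mathcal R$ is coherent relative to $\mathcal Q$, and $\mathcal N\cap\mathcal R=\emptyset$.*

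(b) *$\underline E(f|B)=\underline P_j(f|B)$ for every assessed $(j,f,B)$.*

(c) *The collection is jointly coherent.*

(d) *$\mathcal N\cap\mathcal E=\emptyset$.*

The second requirement in (a) cannot be dropped, as is shown in [2, Example 5] with six outcomes and two partitions that share an element. Three outcomes are enough, and no element needs to be shared.

*Example 1.* Let $\Omega=\{1,2,3\}$, $\mathcal B_1=\{\Omega\}$ and $\mathcal B_2=\{\{1,2\},\{3\}\}$. For $f\in\mathcal L$, let $\underline P_1(f|\Omega)$ be the arithmetic mean of $f$, and let $\underline P_2(f|B)=\min_Bf$.

The first prevision contributes to $\mathcal R$ exactly the gambles with positive mean, and the second contributes only elements of $\mathcal L^+$. So $\mathcal R=\mathcal E$ is the set of gambles with positive mean, and it is coherent relative to $\mathcal Q$. However, for $f=(1,0,0)$ and $B=\{1,2\}$,
$$G_2(f|B)-\tfrac13B=\big(\tfrac23,-\tfrac13,0\big)\in\mathcal N\cap\mathcal R.$$
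The two previsions are therefore not jointly coherent. ♦

## 5. Conclusions

Under the assumptions of Theorem 1, Eq. (5) identifies three failures at any assessed triple: a violation of the coherence inequality, a strict increase under natural extension, and an implied purchase above the assessed price. This is why the theorem requires no prior study of the natural extensions as a model in their own right.

Finiteness of the partitions is used to make (3) a finite sum. We make no claim about infinite partitions, where conglomerability becomes relevant [6, Section 6.8].

## Appendix A. Additional results

The following consequences are not used in the proof of Theorem 1. The first gives [2, Theorems 13 and 14], the latter without the assumption of avoiding partial loss.

**Corollary 1.** *Under the assumptions of Theorem 1, $\underline E(f|B)=\sup\{\mu:B(f-\mu)\in\mathcal E\}$ for all $f\in\mathcal L$ and non-empty $B\subseteq\Omega$. If the collection is coherent, then also $\underline P_j(f|B)=\sup\{\mu:B(f-\mu)\in\mathcal R\}$ for every assessed triple.*

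The second is the passage from gambles to previsions [2, Theorem 8]. By a *cone* we mean a set of gambles closed under addition and under multiplication by positive numbers.

**Corollary 2.** *Let $\mathcal B_1,\dots,\mathcal B_m$ be finite partitions. Let $\mathcal D\supseteq\mathcal L^+$ be a cone containing no gamble $f\leq0$ such that $\sup_Bf<0$ for some $B\in\bigcup_j\mathcal B_j$. Then*
$$\underline P_j(f|B):=\sup\{\mu:B(f-\mu)\in\mathcal D\}\qquad(f\in\mathcal L,\ B\in\mathcal B_j)$$
*defines a separately and jointly coherent collection, whose set $\mathcal E$ is included in $\mathcal D$.*

The third is the result on equal expressivity [2, Theorem 15]. Write $B_f:=\{f\neq0\}$.

**Corollary 3.** *Let $\Omega$ be finite. A set $\mathcal D\subseteq\mathcal L$ is the set $\mathcal E$ of some coherent collection if and only if it is a cone, $\mathcal L^+\subseteq\mathcal D$, $0\notin\mathcal D$, and for each $f\in\mathcal D$ there is $\delta>0$ with $B_f(f-\delta)\in\mathcal D$.*

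## Appendix B. Proofs

*Proof of Lemma 1.* By (3), $X+\varepsilon M$ is a finite, possibly empty, sum of elements of $\mathcal R$. Any gamble that dominates it thus belongs to $\mathcal E\cup\{0\}$.

Conversely, take $h\in\mathcal E\cup\{0\}$. If $h\geq0$, use the empty combination. Otherwise
$$h\geq\sum_{i=1}^n\lambda_i\big(G_{j_i}(f_i|B_i)+\varepsilon_iB_i\big)\tag{6}$$
for some $n\geq1$, assessed triples $(j_i,f_i,B_i)$ and $\lambda_i,\varepsilon_i>0$. Let $g_i:=B_i(\lambda_if_i+c_i)$, with $c_i$ chosen so that $g_i\neq0$. Then $g_i\in\mathcal H^{j_i}$ by (D), and $S_{j_i}(g_i)=B_i$. Eqs. (2) and (3) give $G_{j_i}(g_i|\mathcal B_{j_i})=\lambda_iG_{j_i}(f_i|B_i)$. The combination formed from the $g_i$ therefore satisfies $h\geq X+\varepsilon M$ with $\varepsilon:=\min_i\lambda_i\varepsilon_i$. □

*Proof of Lemma 2.* Fix a combination $(X,M)$ of $n$ gambles. On $\{M>0\}\cup B$ we have $1\leq M+B\leq n+1$. Outside this set $M+B$ vanishes, and by (3) so does $X-B(f-\alpha)$. Hence (4) holds if and only if, for some $\varepsilon>0$,
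$$X-B(f-\alpha)\leq-\varepsilon(M+B),\qquad\text{that is,}\qquad B(f-\alpha-\varepsilon)\geq X+\varepsilon M.$$
By Lemma 1, $\alpha\in A(f|B)$ if and only if $B(f-\alpha-\varepsilon)\in\mathcal E\cup\{0\}$ for some $\varepsilon>0$. If this gamble is zero, halving $\varepsilon$ moves it into $\mathcal L^+\subseteq\mathcal E$. This proves the first equivalence in (5).

That equivalence says that $A(f|B)=(-\infty,s)$, where $s:=\sup\{\mu:B(f-\mu)\in\mathcal E\}$. So $s=\underline E(f|B)$, which gives the second. □

*Proof of Theorem 1.* Apply (5) to an assessed triple $(j,f,B)$, with $\alpha=\underline P_j(f|B)$. Statement (c) says that the first condition in (5) fails for every such triple, and (d) says this of the second condition. Statement (b) says it of the third, because $\mathcal R\subseteq\mathcal E$ and (5) already give $\underline E(f|B)\geq\underline P_j(f|B)$. Thus (b), (c) and (d) are equivalent.

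If (a) holds, then $\mathcal N\cap\mathcal E\subseteq\mathcal N\cap\mathcal R=\emptyset$, which is (d).

Conversely, assume (d). Since $\mathcal R\subseteq\mathcal E$ and $\mathcal Q=\mathcal R\cup\mathcal N$, we get $\mathcal N\cap\mathcal R=\emptyset$ and $\mathcal Q\cap\mathcal E=\mathcal R$. It remains to exclude $0\in\mathcal E$. In that case (6) would hold with $h=0$. Subtracting $\frac12\lambda_1\varepsilon_1B_1$ from both sides only halves $\varepsilon_1$ on the right, so $-\frac12\lambda_1\varepsilon_1B_1\in\mathcal E$. This gamble also belongs to $\mathcal N$, because $G_{j_1}(B_1|B_1)=0$, and this contradicts (d). □

*Proof of Corollary 1.* The first formula is the equality $s=\underline E(f|B)$ in the proof of Lemma 2. For the second, $B(f-\mu)$ belongs to $\mathcal R$ when $\mu<\underline P_j(f|B)$. When $\mu>\underline P_j(f|B)$ it belongs to $\mathcal N$, which is disjoint from $\mathcal R$ by Theorem 1. □

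*Proof of Corollary 2.* The hypotheses give $\inf_Bf\leq\underline P_j(f|B)\leq\sup_Bf$, so the prices are real and $\underline P_j(B|B)=1$. Form $\mathcal R$, $\mathcal N$ and $\mathcal E$ from them. A cone that includes $\mathcal L^+$ contains every gamble dominating one of its elements. It follows that $\mathcal R\subseteq\mathcal D$, and then that $\mathcal E\subseteq\mathcal D$. The definition of the prices gives $\mathcal N\cap\mathcal D=\emptyset$, so (d) holds.

Suppose that the supremum in (1) were $-\delta<0$ for some $\underline P_j$. For $0<\varepsilon<\delta/(1+\sum_i\lambda_i)$ we would have
$$G_j(f_0|B)-\varepsilon B\geq\sum_i\lambda_i\big(G_j(f_i|B)+\varepsilon B\big),$$
with strict inequality on $B$. The left-hand side would belong to $\mathcal N\cap\mathcal E$, which is empty. So each $\underline P_j$ is separately coherent, and Theorem 1 gives joint coherence. □

*Proof of Corollary 3.* The set $\mathcal E$ of a coherent collection is a cone including $\mathcal L^+$, and it excludes $0$ by Theorem 1. Given $f\in\mathcal E$, write $f\geq X+\varepsilon M$ by Lemma 1, and take $0<\delta<\min\{\varepsilon/2,\min_{B_f}|f|\}$. Then $B_f(f-\delta)=f-\delta B_f$ is non-zero, and it dominates $X+\frac\varepsilon2M$. Indeed, where $M\geq1$ this follows from $\delta<\varepsilon/2$. Where $M=0$ we have $f\geq X=0$, and so $f-\delta B_f\geq0$. By Lemma 1, $B_f(f-\delta)\in\mathcal E$.

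Conversely, let $\mathcal D$ have the stated properties. It contains no non-zero $f\leq0$, since it would then contain $f+(-f)=0$. Corollary 2, applied with all the partitions of $\Omega$, gives a coherent collection with $\mathcal E\subseteq\mathcal D$. For $f\in\mathcal D$, choose $j$ with $B_f\in\mathcal B_j$. The last property of $\mathcal D$ gives $p:=\underline P_j(f|B_f)>0$, whence $f=G_j(f|B_f)+pB_f\in\mathcal R\subseteq\mathcal E$. □
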